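# LOCALLY PRIVATE INDEPENDENT SETS WITH FEW DEFECTS IN ARBITRARY GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An edge-private algorithm that publishes a large vertex set must tolerate some edges inside it, called defects. Recent work shows that $\Theta(n/r^2)$ expected defects is the optimal cost of approximating maximum independent set within a factor $r=\Theta(\log n)$ under local edge privacy, provided the average degree is bounded. On dense graphs, the approximation ratio of that algorithm is linear in $n$. We remove the sparsity assumption. For every $r\ge2$ and $0<\varepsilon\le1$, we give an interactive protocol with pure $\varepsilon$-local edge privacy that achieves ratio $r$ on every graph, with $\tilde O(n^{1/3}/(\varepsilon r))$ defects per released vertex and $\tilde O(n^{4/3}/(\varepsilon r^2))$ in total. We also show that, without interaction, the optimal defect count on graphs with at most $dn$ edges is $n\min\{d,\sqrt n/\varepsilon\}/r^2$, up to a factor $O(\sqrt{\log r})$. Thus the interactive protocol beats every noninteractive one by a polynomial factor.

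## 1 INTRODUCTION

Under local edge differential privacy (edge-LDP), each vertex of a graph is a user who knows its own adjacency list. The user's messages must hide every single entry of that list from the curator (Qin et al., 2017; Imola et al., 2021). Hard constraints are difficult to respect in this setting. Even with a trusted curator, a published set that is always independent has at most one vertex, by a result of Gupta et al. (2010).

Anonymous (2026) therefore allows the released set $S$ to induce edges and counts them as *defects*. The main theorem of that paper analyzes a noninteractive sampler whose expected size is about $\sum_v 1/(d_v+\varepsilon^{-1}\log n)$, where $d_v$ is the degree of $v$. Its expected defect count is at most about $9/16$ of its size guarantee, and smaller on sparse graphs. The paper also proves that approximation ratio $r$ forces $\Omega(n/r^2)$ defects.

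These bounds meet when the average degree is bounded, but they are far apart in general. On $K_{n/2,n/2}$ the sampler returns $O(1)$ vertices in expectation, although half of the graph is independent. We ask how well a local protocol can compete with the independence number $\alpha(G)$ when $G$ is arbitrary.

### 1.1 Our contributions

**A guarantee for every graph.** Our main result, Theorem 3.2, is an interactive $\varepsilon$-edge-LDP protocol that satisfies, for every graph and any chosen $r\ge2$,
$$\mathbb E|S|\ge\frac{\alpha(G)}r,\qquad \mathbb E[e(S)]=O\!\left(\frac{n^{1/3}\log^7n}{\varepsilon r}\right)\mathbb E|S|,$$
where $e(S)$ is the defect count. The protocol estimates $e(S)$ for all sets $S$ at once, up to a constant factor and an additive error $\tilde O(n^{1/3}|S|/\varepsilon)$. The main new step splits the vertex pairs into two classes. One contains few edges, and on the other randomized response has small *relative* error.

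**The noninteractive tradeoff.** In the model of Anonymous (2026), we raise the lower bound from $\Omega(n/r^2)$ to
$$\Omega\!\left(\frac n{r^2}\min\left\{d,\frac1\varepsilon\sqrt{\frac n{\log (20r)}}\right\}\right)$$
on graphs with at most $dn$ edges (Theorem 4.1). This holds for arbitrary local randomizers. Simple protocols match it up to $O(\sqrt{\log r})$, and hence up to a constant when $r$ is constant. We also note that the $\log n$ shift in the earlier sampler can be removed (Proposition 2.2).

For fixed $\varepsilon$, the table gives the approximation ratio at which the number of defects per released vertex tends to zero on all graphs.

| Model | Sufficient | Necessary |
|---|---|---|
| Noninteractive local | $\omega(\sqrt n)$ | $\Omega(\sqrt{n/\log n})$ |
| Interactive local | $\omega(n^{1/3}\log^7 n)$ | no matching bound proved |
| Central | $\omega(\log n)$ | not studied here |

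**Costs.** The interactive protocol uses $\tilde O(n^{2/3})$ rounds, and its curator takes exponential time. Superpolynomial time is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Indeed, simulating the protocol and deleting one endpoint of each defect approximates maximum independent set within $\tilde O(n^{1/3})$, whereas ratio $n^{1-c}$ is NP-hard for every $c>0$ (Zuckerman, 2007).

### 1.2 Related work

**Independent sets under privacy.** The closest work is Anonymous (2026), from which we take the problem and the last step of our lower bound. Kamath et al. (2026) use the exponential mechanism for independent sets in graphs of bounded degeneracy. Their model is central, and a decoder with access to the graph extracts the final solution.

**Private cuts and spectra.** Gupta et al. (2012) apply randomized response and iterative constructions to cut queries. Eliáš et al. (2020) and Fan et al. (2026) give stronger cut or spectral approximations in the central model. Multiplicative cut approximations do not suffice here. The quantity $2e(S)$ is the volume of $S$ minus its cut value, and both can be of order n² when $e(S)=0$.

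**Tools.** For the class with few edges, we combine the noisy power method (Hardt and Price, 2014) with private multiplicative weights (Hardt and Rothblum, 2010). To keep privacy pure, we use the idea of smoothing the input with Laplace noise. Zou (2026) used that idea to obtain the square-root query release rate of Fitzsimons (2026) in polynomial time. We prove the versions of these tools that we need.

**Local lower bounds.** Eden et al. (2023) prove edge-LDP lower bounds for triangle counting. Our argument draws on amplification by subsampling (Kasiviswanathan et al., 2011), simulation of a private mechanism from randomized response (Kairouz et al., 2015), and concentration of private likelihoods on product inputs (Dwork et al., 2015).

## 2 PRELIMINARIES

### 2.1 Notations

The input is a simple graph $G=(V,E)$ on $n$ public vertices, and $e(S)$ is the number of edges inside $S$. A protocol has *approximation ratio* $r$ on $G$ if $\mathbb E|S|\ge\alpha(G)/r$. For a set $X$ of unordered vertex pairs, let $m(X)=|E\cap X|$, and let $X[S]$ consist of the pairs of $X$ inside $S$. We write $\mathbf 1_S$ for an indicator vector and $\|M\|$ for the operator norm. Logarithms are natural unless marked, and $\tilde O$ hides powers of $\log n$. Throughout, $0<\varepsilon\le1$ and $n$ exceeds an absolute constant.

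### 2.2 Differential Privacy

**Definition 2.1 (Local edge privacy).** The curator sends public requests, which may depend on earlier messages. Each user answers from its adjacency vector $a_v$ and its private randomness. The protocol is *$\varepsilon$-edge-LDP* if, for each user and each adaptive choice of requests, changing one bit of $a_v$ changes the probability of any event about that user's entire message sequence by a factor of at most $e^\varepsilon$. It is *noninteractive* if all requests are fixed in advance.

An edge appears in two lists. Changing it therefore changes output probabilities by a factor of at most $e^{2\varepsilon}$.

In *randomized response* with parameter $\eta\le1$ (Warner, 1965), one designated endpoint of each pair reports the pair's edge bit, flipped with probability $1/(1+e^\eta)$. This is $\eta$-edge-LDP. Debiasing and summing the reports gives an unbiased estimate $\tilde m(X)$ of $m(X)$. Each summand lies in an interval of length $(e^\eta+1)/(e^\eta-1)\le3/\eta$, so Hoeffding's lemma gives
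$$\mathbb E\,e^{\theta(\tilde m(X)-m(X))}\le e^{9\theta^2|X|/(8\eta^2)}\qquad(\theta\in\mathbb R).\tag{2.1}$$

### 2.3 Sampling and rounding

**Proposition 2.2 (Sampling without a logarithmic shift).** *Let $c\ge1+1/\varepsilon$, and let each user join $S$ independently with probability $p_v=1/(d_v+c)$. This one-bit protocol is $\varepsilon$-edge-LDP, and $\mathbb E[e(S)]\le\min\{\frac12\mathbb E|S|,\ |E|/c^2\}$.*

*Proof.* Put $t=d_v+c$. Adding a neighbour changes the probabilities of the two messages by factors $1+1/t$ and $1+1/(t^2-1)$. Both are at most $1+\varepsilon$. Moreover, $\sum_{uv\in E}p_up_v\le\frac12\sum_vd_vp_v^2\le\frac12\sum_vp_v$, and $p_v\le1/c$. □

The choice $c=\lceil4\varepsilon^{-1}\log n\rceil+1/\varepsilon+1$ gives the guarantees of Anonymous (2026, Theorem 3.2). The choice $c=1+1/\varepsilon$ gives linear size at bounded average degree and fixed $\varepsilon$. For general graphs the curator needs more than degrees. Call a set function $\hat e$ *$\Lambda$-accurate* if
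$$|\hat e(S)-e(S)|\le\tfrac12e(S)+\Lambda|S|\qquad\text{for all }S\subseteq V.$$

**Lemma 2.3 (Rounding).** *Let $\Lambda\ge1$ and $r\ge2$. Suppose the curator holds $\hat e$ that is $\Lambda$-accurate with probability at least $1-n^{-2}$. Post-processing then gives a set $S$ with*
$$\mathbb E|S|\ge\frac{\alpha(G)}r,\qquad \mathbb E[e(S)]\le\frac{10\Lambda}r\mathbb E|S|\le\frac{20\Lambda n}{r^2},\qquad \mathbb E\frac{e(S)}{\max(|S|,1)}\le\frac{18\Lambda}r.\tag{2.2}$$

*Proof.* Let $S_0$ be a largest nonempty set with $\hat e(S_0)\le\Lambda|S_0|$, or a single vertex if there is none. When $\hat e$ is accurate, every independent set passes this test. In that case $|S_0|\ge\alpha(G)$ and $e(S_0)\le4\Lambda|S_0|$. Consequently $\mathbb E|S_0|\ge\alpha(G)/2$ and $\mathbb E[e(S_0)]\le4\Lambda\mathbb E|S_0|+1\le5\Lambda\mathbb E|S_0|$.

Form $S$ by keeping each vertex of $S_0$ independently with probability $\theta=2/r$. This multiplies the expected size by $\theta$ and the expected defect count by $\theta^2$, which proves the first two claims. Given $S_0$ of size $k\ge2$, the last expectation is
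$$e(S_0)\theta^2\,\mathbb E\frac1{2+\mathrm{Bin}(k-2,\theta)}\le\frac{\theta e(S_0)}{k-1}.$$
This is at most $8\theta\Lambda$ when $\hat e$ is accurate, and at most $\theta n$ always. □

**Proposition 2.4 (One round).** *A noninteractive $\varepsilon$-edge-LDP protocol satisfies (2.2) with $\Lambda=3\sqrt n/\varepsilon$.*

*Proof.* Use randomized response with $\eta=\varepsilon$. By (2.1), the estimate of $e(S)$ errs by more than $\Lambda|S|$ with probability at most $2e^{-4n}$. Take a union bound over $S$. □

**Comparison with a trusted curator.** The exponential mechanism (McSherry and Talwar, 2007) can draw $S$ with weight $n^{|S|}e^{-\varepsilon e(S)}$. It is $\varepsilon$-edge-private, since adding an edge multiplies each weight by a number in $[e^{-\varepsilon},1]$. Let $\mu=\mathbb E|S|$. The entropy of $S$ is at most $\mu\log n+1$, because $\sum_Sn^{-|S|}\le e$. The total weight is at least $n^{\alpha(G)}$, so
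$$\alpha(G)\log n+\varepsilon\,\mathbb E[e(S)]\le2\mu\log n+1.$$
Thus $\mu\ge\alpha(G)/3$ and $\mathbb E[e(S)]\le2\mu\varepsilon^{-1}\log n$. Subsampling gives the last row of the table.

## 3 LOCALLY PRIVATE SELECTION IN ARBITRARY GRAPHS

Algorithm 1 uses the parameters
$$\ell=\lceil\log_2n\rceil,\quad R=2\ell+2,\quad \eta=\frac\varepsilon{R^2},\quad p=\frac1{\varepsilon n^{1/3}},\quad \kappa=\frac{9\ell}{\eta^2p},\quad D=64(R+1)pn,$$
$$N=\lceil\ell^4n^{2/3}\rceil,\quad \beta=n^{-5},\quad \zeta=\frac{\varepsilon}{2\log(70/\beta)},\quad \sigma=\frac{\sqrt N}\zeta,\quad\lambda=\ell\sigma.$$

Users answer two kinds of requests. The first is randomized response with parameter $\eta$. The second is a *linear query* $x\in[-1,1]^n$. At the start, user $v$ draws a secret vector $z_v$ with independent coordinates. Each is $0$ with probability $1-\beta$ and is drawn from $\mathrm{Lap}(1/\zeta)$ otherwise. The user answers $x$ with $\langle x,a_v+z_v\rangle$ plus fresh $\mathcal N(0,\sigma^2)$ noise, and answers at most $N$ such queries.

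With probability at least $1-n^{-3}$, every $z_v$ is zero. Let $B$ be the adjacency matrix of the edges in a public set of pairs. By masking $x$ appropriately for each user, the curator then obtains a *noisy product* $Bx+\xi$, with $\xi\sim\mathcal N(0,\sigma^2I)$, at the cost of one query per user.

There are two subroutines, both specified in Appendix A. SPLIT finds a set $H$ of pairs on which randomized response is accurate, leaving few edges outside it. FIT approximates a matrix of bounded degree by a public matrix $P$, in operator norm on a large vertex set $U$.

> **Algorithm 1: Selection from private estimates of induced edge counts**
>
> **Input:** adjacency list $a_v$ at each user; public $n,\varepsilon,r$.
> **Output:** a public set $S$, possibly with defects.
>
> 1. Let $Y$ be the set of all pairs, and let $\hat e\equiv0$.
> 2. For $i=0,\dots,\ell$, as long as $Y\ne\emptyset$, put $b=n/2^i$ and do the following.
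>    - (a) Compute $(H,\tilde m)=\mathrm{SPLIT}(Y)$ and put $L=Y\setminus H$.
>    - (b) Estimate the degrees of $E\cap L$ by one noisy product. Let $W$ contain the vertices whose estimate exceeds $D/2$.
>    - (c) Let $B$ be the adjacency matrix of the edges in $L$ that avoid $W$. Compute $(P,U)=\mathrm{FIT}(B,b)$ and add $V\setminus U$ to $W$.
>    - (d) For every $S$, add $\tilde m(H[S])+\frac12\mathbf 1_{S\setminus W}^{\top}P\,\mathbf 1_{S\setminus W}$ to $\hat e(S)$.
>    - (e) Replace $Y$ by the pairs of $L$ that meet $W$.
> 3. Apply Lemma 2.3 with $\Lambda=(\ell+1)\big((2R+2)\kappa+\ell\lambda\big)$.
>
> If a query would leave $[-1,1]^n$ or exceed the limit $N$, go directly to Step 3.

**Proposition 3.1 (Privacy and rounds).** *Algorithm 1 is $\varepsilon$-edge-LDP and uses $\tilde O(n^{2/3})$ rounds.*

*Proof.* Each call of SPLIT uses $R$ rounds of randomized response. These cost at most $(\ell+1)R\eta=\varepsilon/2$ in total. By Lemma A.1, the at most $N$ linear answers together cost $\varepsilon/2$. The two kinds of answers use independent randomness, so a user's likelihood for a fixed transcript is the product of the two likelihoods. □

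**Theorem 3.2 (Released size and defect).** *On every graph, the function $\hat e$ of Algorithm 1 is $\Lambda$-accurate with probability at least $1-n^{-2}$, where $\Lambda=O(\varepsilon^{-1}n^{1/3}\log^7n)$. For every $r\ge2$, the output satisfies (2.2). In particular,*
$$\mathbb E|S|\ge\frac{\alpha(G)}r,\qquad\mathbb E[e(S)]=O\!\left(\frac{n^{4/3}\log^7n}{\varepsilon r^2}\right).$$

The complete proof is in Appendix A.

*Proof sketch.* Uniformly over $S$, randomized response estimates $m(H[S])$ within about $p|H[S]|+\kappa|S|$. SPLIT repeatedly removes families of vertex sets whose remaining pairs have edge density $\tilde O(p)$. Afterwards, $p|H[S]|\le\frac12m(H[S])+\tilde O(\kappa|S|)$ for every $S$, so the first error term becomes a relative error.

The removed pairs carry a graph of average degree $\tilde O(pn)$. Outside an exceptional vertex set, FIT estimates this graph with error $\tilde O(\sqrt{pn/\varepsilon})$ per vertex. The bound on the size of the exceptional set halves at each level. Our choice of $p$ balances $1/(\varepsilon^2p)$ against $\sqrt{pn/\varepsilon}$.

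By (2.2), the realized ratio $e(S)/\max(|S|,1)$ tends to zero in probability whenever $r/\Lambda\to\infty$. A degree bound improves $\Lambda$ further.

**Corollary 3.3 (Degree-sensitive bound).** *Given a public number $\Delta\le n$, there is an $\varepsilon$-edge-LDP protocol that satisfies (2.2) with $\Lambda=\tilde O(\sqrt{\Delta/\varepsilon}+1/\varepsilon)$ on all graphs of maximum degree at most $\Delta$.*

For fixed $\varepsilon$, a constant number of defects per vertex therefore allows ratio $\tilde O(\sqrt\Delta)$. The guarantee of Anonymous (2026) on these graphs is $O(\Delta+\log n)$. The corollary is proved in Appendix A.4.

## 4 LOWER BOUNDS FOR NONINTERACTIVE PROTOCOLS

**Theorem 4.1 (Size–defect lower bound at every density).** *Let $1\le d\le n$ and $1\le r\le(n+1)/4$, and put*
$$k=\min\left\{d,\ \frac1{20\varepsilon}\sqrt{\frac n{\log(20r)}}\right\}.$$
*Suppose a noninteractive $\varepsilon$-edge-LDP protocol, possibly using public randomness, has approximation ratio $r$ on all graphs with at most $dn$ edges. Then on some bipartite graph in this class,*
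$$\mathbb E[e(S)]\ge\frac k{2000\,r}\left(\mathbb E|S|+\frac nr\right).$$

*Proof sketch.* Choose a random bipartition and include each crossing pair with probability $k/n$. We show that the transcript reveals little about the side of any one vertex, even when the sides of all others are known. A constant fraction of the selected pairs must therefore cross, in expectation. Privacy prevents the curator from avoiding the edges among those pairs. Appendix B gives the full argument.

**Corollary 4.2 (The noninteractive tradeoff).** *Let $1\le d\le n$ and $2\le r\le(n+1)/4$. Among noninteractive $\varepsilon$-edge-LDP protocols with ratio $r$ on graphs with at most $dn$ edges, the least worst-case expected defect count lies between*
$$\frac{nk}{2000\,r^2}\qquad\text{and}\qquad\frac n{r^2}\min\left\{d,\frac{60\sqrt n}\varepsilon\right\}.$$
*If such a protocol has ratio $r$ and $\mathbb E[e(S)]\le\mathbb E|S|$ on all graphs, then $r=\Omega(\sqrt{n/\log n})$.*

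*Proof.* Both lower bounds follow from Theorem 4.1, the second with $d=n$. For the upper bound, either select each vertex independently with probability $1/r$ or use Proposition 2.4. □

For fixed $\varepsilon$ and every $r$ in this range, the worst-case defect count of Algorithm 1 is thus smaller than that of any noninteractive protocol by a factor of at least $n^{1/6-o(1)}$.

## 5 CONCLUSION AND FUTURE WORK

At fixed privacy budget and constant approximation ratio, noninteractive protocols need $\Theta(n^{3/2})$ defects on general graphs. With interaction, $\tilde O(n^{4/3})$ suffice.

We have not proved that the interactive exponent is optimal. A candidate hard instance for the per-vertex bound is an independent set of size about $n^{2/3}$ planted in $G(n,n^{-1/3})$. Heuristically, both randomized response and the power method reach their limits there. It also remains open whether the factor $\sqrt{\log r}$ in Corollary 4.2 is necessary, and how few rounds suffice for Theorem 3.2.

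## A PROOFS FOR LOCALLY PRIVATE SELECTION

### A.1 Privacy of the linear answers

**Lemma A.1 (Input smoothing).** *A user's answers to at most $N$ adaptive linear queries are $(\varepsilon/2)$-differentially private with respect to one bit of its list.*

*Proof.* Fix the answer sequence, and hence the queries. Let $u$ be the changed coordinate, and condition on the other coordinates of $z_v$. As a function of $t=(a_v+z_v)_u$, the density of the answers is a product of Gaussian densities. It has the form
$$g(t)=\exp(-st^2/2+c_1t+c_0),\qquad 0\le s\le N/\sigma^2=\zeta^2,$$
and it is constant if $s=0$. Let $Z\sim\mathrm{Lap}(1/\zeta)$ and $h(t)=\mathbb E\,g(t+Z)$. The logarithm of the Laplace density is $\zeta$-Lipschitz, so $|h'|\le\zeta h$. After averaging over $(z_v)_u$, the density of the answers is $f=(1-\beta)g+\beta h$, evaluated at $(a_v)_u$.

Put $\theta=|g'(t)|/g(t)$. By symmetry of $Z$,
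$$\frac{h(t)}{g(t)}=\mathbb E\,e^{\theta Z-sZ^2/2}\ge\Pr(1\le\zeta Z\le2)\,e^{\theta/\zeta-2}\ge\frac{e^{\theta/\zeta}}{70}.$$
Taking logarithms and using $\log y\le y$ gives $\theta/\zeta\le\log(70/\beta)+\beta h/g$. Therefore
$$|f'|\le\zeta\log(70/\beta)(1-\beta)g+2\zeta\beta h\le\zeta\log(70/\beta)f=\tfrac\varepsilon2f.$$
So $f(0)$ and $f(1)$ differ by a factor of at most $e^{\varepsilon/2}$. Averaging over the other coordinates preserves this bound. □

In the rest of this appendix we analyze the process with all $z_v=0$. This adds at most $n^{-3}$ to the failure probability.

### A.2 Splitting the pairs

A *list* $F$ is a finite sequence of nonempty vertex sets. Let $w(F)$ be the sum of their sizes, and let $C(F)$ be the set of pairs contained in at least one of them.

**The procedure SPLIT$(Y)$.** Put $H_1=Y$ and $p_t=(2(R-t)+3)p$. For $t=1,\dots,R$, run fresh randomized response to obtain $\tilde m_t$. Choose a list $F_t$ maximizing
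$$p_t|H_t\cap C(F)|-\tilde m_t(H_t\cap C(F))-4t\kappa\,w(F),\tag{A.1}$$
and put $H_{t+1}=H_t\setminus C(F_t)$. A maximizer exists because the first two terms are bounded. Return $H=H_R$ and $\tilde m=\tilde m_R$.

**Lemma A.2 (Splitting).** *With probability at least $1-n^{-6}$, we have $m(Y\setminus H)\le(2R+2)p|Y|$, and every $S\subseteq V$ satisfies*
$$|\tilde m(H[S])-m(H[S])|\le\tfrac12m(H[S])+(2R+2)\kappa|S|.$$

*Proof.* **Uniform noise bound.** Condition on $H_t$. For lists $F,F'$, put $X=(H_t\cap C(F'))\setminus C(F)$ and $s=w(F)+w(F')$. Apply (2.1) with $\theta=\pm8p\eta^2/9$. It shows that
$$|\tilde m_t(X)-m(X)|\le p|X|+\kappa s\tag{A.2}$$
fails with probability at most $2e^{-8\ell s}\le2n^{-8s}$.

A list of weight $j$ can be encoded by $j$ vertices, each marked according to whether it ends a set. Hence there are at most $(s+1)(2n)^s\le(4n)^s$ pairs of lists of total weight $s$. The case $s=0$ is trivial. Summing over $s\ge1$ and over $t$, we find that (A.2) holds for all $t,F,F'$, except with probability $16Rn^{-7}\le n^{-6}$. Assume this event.

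**Few edges are removed.** Write $X_t=H_t\cap C(F_t)$ and $w_t=w(F_t)$. The empty list has score zero, so $F_t$ has nonnegative score. By (A.2),
$$m(X_t)+(4t-1)\kappa w_t\le(p_t+p)|X_t|.\tag{A.3}$$
The sets $X_t$ are disjoint subsets of $Y$, and $p_t+p\le(2R+2)p$. Summing proves the first claim. Since $p\eta\le1$, (A.3) also gives $w_1\le(R+1)pn^2/(3\kappa)\le n^2$.

**The weights halve.** Let $t<R$. Appending $F_{t+1}$ to $F_t$ covers exactly the additional pairs $X_{t+1}$ of $H_t$. It cannot increase the score of round $t$, so
$$p_t|X_{t+1}|\le\tilde m_t(X_{t+1})+4t\kappa w_{t+1}.$$
Apply (A.2) with $F=F_t$ and $F'=F_{t+1}$ to get
$$(p_t-p)|X_{t+1}|\le m(X_{t+1})+(4t+1)\kappa w_{t+1}+\kappa w_t.$$
On the other hand, $p_{t+1}+p=p_t-p$, so (A.3) for round $t+1$ reads
$$m(X_{t+1})+(4t+3)\kappa w_{t+1}\le(p_t-p)|X_{t+1}|.$$
Together these give $w_{t+1}\le w_t/2$. Thus $w_R\le n^2/2^{2\ell+1}<1$, and $F_R$ is empty.

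**Relative accuracy.** In round $R$, the list consisting of one nonempty set $S$ therefore has score at most zero. Since $p_R=3p$, (A.2) yields
$$2p|H[S]|\le m(H[S])+(4R+1)\kappa|S|.$$
Substitute this into the bound $p|H[S]|+\kappa|S|$ that (A.2) gives for the error on $H[S]$. □

### A.3 Fitting the remaining edges

The power method can produce very large coordinates, which users cannot accept as queries. We delete those coordinates as they appear. The next lemma shows that deletion cannot hide a large eigenvalue on the surviving vertices.

**Lemma A.3 (Nested projections).** *Let $M$ be symmetric, and let $\Pi_j$ be the coordinate projection onto $U_j$, where $U_1\supseteq\dots\supseteq U_J$ and $J\ge2$. Then*
$$\|\Pi_JM\Pi_{J-1}M\cdots M\Pi_1\|\ge\|\Pi_JM\Pi_J\|^{J-1}.$$

*Proof.* We may assume $\rho=\|\Pi_JM\Pi_J\|>0$. Let $q_J$ be a unit eigenvector of $\Pi_JM\Pi_J$ with eigenvalue $\pm\rho$, and define $q_{j-1}=\Pi_{j-1}Mq_j$. Then $\|q_{J-1}\|\ge\rho$. For $j\ge3$, the vector $q_j$ is supported in $U_{j-2}$, so
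$$\|q_{j-1}\|^2=\langle Mq_{j-1},q_j\rangle=\langle q_{j-2},q_j\rangle\le\|q_{j-2}\|\,\|q_j\|.$$
By downward induction, each ratio $\|q_{j-1}\|/\|q_j\|$ is at least $\rho$. Thus $\|q_1\|\ge\rho^{J-1}$. Finally, $q_1$ is the image of $q_J$ under the transpose of the product in the statement. □

**The procedure FILTER$(M)$.** This procedure uses noisy products with a symmetric matrix $M$. Put $U_0=V$ and $J=\ell+1$. In stage $j=1,\dots,J$, perform $10\ell$ independent runs of
$$x_0=0,\qquad y_i=Mx_{i-1}+\xi_i\quad(1\le i\le j),\qquad x_i=\frac{\Pi_iy_i}{\ell\lambda}\quad(1\le i<j).$$
Let $U_j$ contain those $v\in U_{j-1}$ with $|(y_j)_v|\le\lambda$ in all these runs. Return $U=U_J$. Every run starts again from $x_0$ with fresh noise, so its noise is independent of the projections it uses. The number of products is $Q=5\ell(\ell+1)(\ell+2)$.

**Lemma A.4 (Filtering).** *With probability at least $1-n^{-8}$, all queries lie in $[-1,1]^n$, all noise coordinates have magnitude at most $\lambda/2$, and the principal submatrix $M_U$ has norm at most $2\ell\lambda$.*

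*Proof.* Consider the process in which every query is answered. It agrees with the real one until a query leaves the cube. Given $U_1,\dots,U_{j-1}$, the coordinate $(y_j)_v$ of a fresh run is a centred Gaussian. Its variance $s_{j,v}^2$ is determined by these sets.

If $s_{j,v}>2\lambda$, then $v$ passes each test of stage $j$ with probability at most $1/2$. It therefore survives with probability at most $n^{-10}$. Except with probability $Jn^{-9}$,
$$s_{j,v}\le2\lambda\qquad\text{for all }j\text{ and all }v\in U_j.\tag{A.4}$$
If (A.4) holds for the completed stages, each query coordinate of a fresh run is a centred Gaussian of standard deviation at most $2/\ell$. It leaves $[-1,1]$ with probability at most $2e^{-\ell^2/8}$. The same bound holds for a noise coordinate to exceed $\lambda/2=\ell\sigma/2$ in magnitude. The total failure probability is at most $Jn^{-9}+4nQe^{-\ell^2/8}\le n^{-8}$.

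Now fix sets satisfying (A.4), and put $K=\Pi_JM\Pi_{J-1}\cdots M\Pi_1$. In a fresh run, $\Pi_Jy_J$ equals $K\xi_1/(\ell\lambda)^\ell$ plus independent centred terms. Thus
$$\frac{\sigma^2\|K\|^2}{(\ell\lambda)^{2\ell}}\le\mathbb E\|\Pi_Jy_J\|^2\le4\lambda^2n.$$
Since $4\lambda^2n/\sigma^2=4\ell^2n\le4^\ell$, we get $\|K\|\le(2\ell\lambda)^\ell$. Apply Lemma A.3. □

**The procedure FIT$(B,b)$.** Maintain a public symmetric matrix $P$ with zero diagonal. Its other entries start at $n^{-2}$. Repeat the following steps.

1. Run FILTER$(B-P)$, subtracting the known vector $Px$ from each noisy product with $B$. If $|V\setminus U|\le b/4$, return $(P,U)$.
2. Otherwise, one of the $Q$ answers $y=(B-P)x+\xi$ has at least $b/(4Q)$ coordinates of magnitude above $\lambda$. Let $T$ be the set of these coordinates. Put $s_v=\operatorname{sign}(y_v)$ on $T$ and $s_v=0$ elsewhere.
3. Multiply each $P_{uv}$ by $e^{h\phi_{uv}}$, where $\phi_{uv}=(s_ux_v+s_vx_u)/2$ and $h=\lambda/(16D)$.
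4. While some row of $P$ has sum above $2D$, halve that row and the matching column.

**Lemma A.5 (Fitting).** *Let $b\ge1$ and $1\le\lambda\le D$. Let $B$ be the adjacency matrix of a graph with maximum degree at most $D$ and at most $Db$ edges. If the conclusions of Lemma A.4 hold in each call, then FIT uses $O(\ell^3+\ell^7D^2/\lambda^2)$ products. It returns $(P,U)$ with $|V\setminus U|\le b/4$ and $\|(B-P)_U\|\le2\ell\lambda$.*

*Proof.* Only the number of iterations needs an argument. Summing over unordered pairs, define
$$\Phi=\sum_{uv}\big(P_{uv}-B_{uv}-B_{uv}\log P_{uv}\big).$$
Every term is nonnegative. Initially $\Phi\le1+2Db\log n\le3Db\ell$.

In Step 2, the noise bound gives $s^\top(B-P)x\ge\lambda|T|/2$. Hence $\sum_{uv}(B_{uv}-P_{uv})\phi_{uv}\ge\lambda|T|/4$. Also $|\phi_{uv}|\le1$, and $\phi_{uv}=0$ unless the pair meets $T$. The row sums of $P$ are at most $2D$, so $\sum_{uv}P_{uv}\phi_{uv}^2\le2D|T|$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we see that Step 3 changes $\Phi$ by at most
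$$-\frac{h\lambda|T|}4+2h^2D|T|=-\frac{\lambda^2|T|}{128D}\le-\frac{\lambda^2b}{512DQ}.$$
Each halving in Step 4 changes $\Phi$ by at most $-D+D\log2<0$. There are therefore at most $1536\,Q\ell D^2/\lambda^2$ updates. Each iteration uses $Q=O(\ell^3)$ products. □

### A.4 Full proof of Theorem 3.2

The parameters satisfy
$$\kappa=\Theta(\ell^5n^{1/3}/\varepsilon),\qquad D=\Theta(\ell n^{2/3}/\varepsilon),\qquad\lambda=\Theta(\ell^4n^{1/3}/\varepsilon).$$
In particular, $1\le\lambda\le D/2$ and $\Lambda=O(\ell^7n^{1/3}/\varepsilon)$.

Assume that all $z_v$ vanish, that no call of SPLIT or FILTER fails, and that every degree estimate in Step 2(b) errs by at most $\lambda/2\le D/4$. There are at most $\ell+1$ levels and at most $N\le n^2$ calls of FILTER. Each failure bound holds conditionally on the past. So these assumptions hold with probability at least $1-n^{-2}$.

**The recursion.** We claim that, at the start of a level, some set of at most $b$ vertices meets every pair in $Y$. This is clear for $b=n$. Suppose it holds at the current level. Then $|Y|\le nb$, and $b\ge1$ because $Y\neq\emptyset$. Lemma A.2 gives
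$$m(L)\le(2R+2)pnb=Db/32.$$
Every vertex placed in $W$ in Step 2(b) has degree above $D/4$ in $E\cap L$, so there are at most $b/4$ of them. Every other vertex has degree at most $D$. Lemma A.5 therefore applies, and Step 2(c) adds at most $b/4$ vertices. Thus $|W|\le b/2$, which proves the claim for the next level. Since $n/2^{\ell+1}<1$, the set $Y$ is empty when the loop ends.

**The query limit.** By Lemma A.5, all levels together need $O(\ell^4+\ell^8D^2/\lambda^2)=O(\ell^2n^{2/3})$ products. This is less than $N$, so the limit is never reached.

**Accuracy.** A level disposes of two sets of pairs: $H$, and the set $L'$ of pairs in $L$ that avoid the final $W$. Over all levels, these sets partition the vertex pairs. Fix $S$, and put $S'=S\setminus W\subseteq U$. Then $m(L'[S])=\frac12\mathbf 1_{S'}^\top B\mathbf 1_{S'}$, so
$$\left|\tfrac12\mathbf 1_{S'}^\top P\mathbf 1_{S'}-m(L'[S])\right|\le\ell\lambda|S|.$$
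Add the error from Lemma A.2 and sum over the levels. The terms $\frac12m(H[S])$ sum to at most $\frac12e(S)$, and the remaining terms sum to at most $\Lambda|S|$. Hence $\hat e$ is $\Lambda$-accurate, and Lemma 2.3 completes the proof. □

*Proof of Corollary 3.3.* Take $D=\Delta$ and $N=\lceil\ell^5(1+\varepsilon\Delta)\rceil\le n^2$. Define $\sigma$ and $\lambda$ from $N$ as before, so that $\lambda=\Theta(\ell^2\sqrt N/\varepsilon)$. If $\lambda>\Delta$, then $\hat e\equiv0$ is $\lambda$-accurate.

Otherwise run Algorithm 1 with $H=\emptyset$ in Step 2(a) and $W=\emptyset$ in Step 2(b). At most $Db$ edges meet a set of at most $b$ vertices, so Lemma A.5 applies at each level. The number of products is $O(\ell^4+\ell^4\varepsilon^2\Delta^2/N)$, which is less than $N$. The preceding proof then gives accuracy $\Lambda=(\ell+1)\ell\lambda$, which we use in Step 3. Privacy holds on all inputs by Lemma A.1. □

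## B PROOFS FOR THE NONINTERACTIVE LOWER BOUND

Put $q=k/n$. Draw independent uniform labels $\chi_v\in\{\pm1\}$. Join each pair with opposite labels independently with probability $q$. Probabilities below include the labels, the graph and the protocol.

We use the bounded differences inequality (McDiarmid, 1989). Let $\varphi$ be a function of at most $n$ independent variables, each of which can change it by at most $c$. Then $\mathbb E e^{t(\varphi-\mathbb E\varphi)}\le e^{t^2nc^2/8}$, and hence $\Pr(\varphi-\mathbb E\varphi>1)\le e^{-2/(nc^2)}$.

**Lemma B.1 (One label stays hidden).** *Fix $v$, and let $\tau=(\chi_u)_{u\ne v}$. For every event $\mathcal E$ determined by $(\tau,S)$ and each sign $j$,*
$$\Pr(\mathcal E\mid\chi_v=j)\le e\Pr(\mathcal E\mid\chi_v=-j)+\frac1{200r^2}.$$

*Proof.* Condition on the public randomness. Let $Z$ consist of the message of $v$ together with an independent randomized response copy of $a_v$, with parameter $\varepsilon$. Then $Z$ is a $2\varepsilon$-private function of $a_v$.

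**Reduction to $(\tau,Z)$.** Given $\tau$, the graph $G-v$ is independent of $(\chi_v,a_v)$. Given $G-v$, the message of a user $u\ne v$ has one of two laws $\mu_0,\mu_1$, according to the bit of the pair $uv$. Privacy implies that
$$\nu_i=\frac{e^\varepsilon\mu_i-\mu_{1-i}}{e^\varepsilon-1}\qquad(i=0,1)$$
are probability measures. They satisfy $\mu_i=(e^\varepsilon\nu_i+\nu_{1-i})/(e^\varepsilon+1)$.

We can therefore generate $u$'s message by reading the noisy bit $i$ for $uv$ from $Z$ and sampling from $\nu_i$. The noisy bits are independent given $G$, so this reproduces the joint law of all messages. Hence $S$ can be generated from $(\tau,Z)$ by a rule that does not depend on $\chi_v$. It suffices to prove the inequality for events about $(\tau,Z)$.

**The likelihood is Lipschitz in $\tau$.** Let $f_z(\tau)$ be the density of $Z$ at $z$ given $\tau$ and $\chi_v=j$, with respect to a common dominating measure. Given $\chi_v=-j$, the density is $f_z(-\tau)$.

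Changing one coordinate of $\tau$ switches one bit of $a_v$ between the constant $0$ and a Bernoulli$(q)$ variable. In the latter case the density is multiplied by a number between $1-q+qe^{-2\varepsilon}\ge e^{-2\varepsilon q}$ and $1+q(e^{2\varepsilon}-1)\le e^{7\varepsilon q}$. So each coordinate changes $\log f_z$ by at most $7\varepsilon q$. By the choice of $k$,
$$s^2:=n(7\varepsilon q)^2\le\frac1{8\log(20r)}.$$

**Concentration.** Let $\mathcal B_z=\{\tau:f_z(\tau)>ef_z(-\tau)\}$. Under uniform $\tau$, the function $\log f_z(\tau)-\log f_z(-\tau)$ has mean zero. Bounded differences and Jensen's inequality give
$$\Pr_\tau(\mathcal B_z)\le e^{-1/(2s^2)},\qquad\mathbb E_\tau f_z^2\le e^{s^2/2}e^{2\mathbb E_\tau\log f_z}\le e^{s^2/2}(\mathbb E_\tau f_z)^2.$$
Apply Cauchy–Schwarz for each $z$, and use $\int\mathbb E_\tau f_z\,dz=1$. This yields
$$\Pr(\tau\in\mathcal B_Z\mid\chi_v=j)=\int\mathbb E_\tau[f_z\mathbf 1_{\mathcal B_z}]\,dz\le e^{s^2/4-1/(4s^2)}\le\frac2{(20r)^2}.$$
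Outside this event, the likelihood ratio is at most $e$. □

### B.1 Proof of Theorem 4.1

Let $\mathcal A$ be the event $|E|\le dn$. Given the labels, $|E|$ is binomial with mean at most $dn/4$. Markov's inequality applied to $2^{|E|}$ gives $\Pr(\mathcal A^c)\le2^{-dn}e^{dn/4}\le e^{-0.4n}$. Every sampled graph is bipartite, so $\alpha(G)\ge n/2$. The approximation guarantee on $\mathcal A$ gives
$$\mu:=\mathbb E|S|\ge0.49\,n/r\ge1.9.$$
By convexity, $\mathbb E\binom{|S|}2\ge\mu(\mu-1)/2\ge\mu^2/5$.

Apply Lemma B.1 to the event $\{u,v\in S,\ \chi_u=j\}$ and average over $j$. We obtain
$$\Pr(u,v\in S,\ \chi_u=\chi_v)\le e\Pr(u,v\in S,\ \chi_u\ne\chi_v)+\frac1{200r^2}.$$
Let $X$ count the pairs in $S$ with opposite labels. Summing over all pairs gives
$$\frac{\mu^2}5\le(1+e)\mathbb EX+\frac{n^2}{400r^2}\le(1+e)\mathbb EX+\frac{\mu^2}{96}.$$
Hence $\mathbb EX\ge\mu^2/20$.

We pass from pairs to defects as in Anonymous (2026, Lemma B.1). Fix labels with $\chi_u\ne\chi_v$, and fix all edge bits other than $uv$. Let $\pi_0$ and $\pi_1$ be the probabilities that $u,v\in S$ when $uv$ is absent and present. Privacy gives $\pi_0\le e^{2}\pi_1$. The pair thus contributes at most $e^2\pi_1$ to the expectation of $X$, and exactly $q\pi_1$ to that of $e(S)$. Therefore
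$$\mathbb E[e(S)]\ge\frac{q\mu^2}{20e^2}\ge\frac k{1000\,r}\left(\mu+\frac nr\right),$$
where the last step uses $\mu\ge0.49\,n/r$.

Graphs outside $\mathcal A$ contribute at most $n^2e^{-0.4n}$ to the left side. For large $n$ we have $k\ge1$, so this is less than half of the right side. It follows that
$$\mathbb E[\mathbf 1_{\mathcal A}\,e(S)]\ge\frac k{2000\,r}\,\mathbb E\left[\mathbf 1_{\mathcal A}\left(|S|+\frac nr\right)\right].$$
Some bipartite graph in $\mathcal A$ therefore satisfies the claimed inequality. □
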